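# Separable Beliefs and Stochastic Dominance under Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Bikhchandani, Segal and Sharma (1992), henceforth BSS, say that one prior over lotteries dominates another if its forecast is stochastically higher after every common sample.¹ With two final outcomes a lottery is a single number, and they show that dominance amounts to a monotone likelihood ratio between the priors. With more outcomes a lottery has several aspects, and one would like to say that a person is more optimistic about one aspect, other things being equal. Under learning, however, other things need not stay equal. Two people who disagree about one aspect read the same data differently, and so come to disagree about the others. We ask how a lottery can be divided into aspects so that this never happens.

One way is familiar: draw the outcome in stages, and let the aspects be the conditional probabilities at the different stages. One might suspect that there is little else. BSS meet permanent agreement in the proof of their Theorem 6, where it forces two priors to be identical unless four of the lotteries satisfy

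$$P_{ij}P_{kj}=P_{i'j}P_{k'j}\quad\text{for every outcome } j. \tag{1.1}$$

They exclude this coincidence as non-generic, and show by example that the exclusion is needed. The following example suggests that (1.1) has a structure of its own.

Let the outcomes be 0, 3 and 6, and let the lottery depend on two unknown switches $s_1$ and $s_2$:

| | $s_2=0$ | $s_2=1$ |
|---|---|---|
| $s_1=0$ | $(10,4,4)/18$ | $(8,2,8)/18$ |
| $s_1=1$ | $(5,8,5)/18$ | $(4,4,10)/18$ |

Each switch improves the lottery, and the mean is $2+s_1+s_2$. The first switch multiplies the probabilities by $(\frac12,2,\frac54)$ and the second by $(\frac45,\frac12,2)$, whatever the position of the other. Take two people who regard the switches as independent and agree about $s_1$. They agree about $s_1$ after every sample, and whoever is more optimistic about $s_2$ always has the higher forecast. Yet the switches are not stages, since each changes all three probabilities. The sufficient conditions of BSS do not apply either, because the two people put different odds on the two incomparable lotteries with mean 3.

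We find all such divisions of the set of lotteries, for any number $M$ of outcomes. The aspects may have any dimension, and no regularity is assumed. A division into two aspects always comes from an incomplete asset market: one aspect is the log-optimal portfolio, and the other is the vector of state prices that supports it. There is also a division into $M-1$ aspects, given by the roots of a rational function. Our main theorem states that every division is assembled from these two along a tree. We then identify the divisions in which each aspect moves the lottery by first-order stochastic dominance. They form an $(M-2)$-dimensional family, in which those built from conditional probabilities are finitely many points. For each of them we extend the exact dominance criterion of BSS from chains of lotteries to grids of full dimension.

Several ingredients are classical. Parameters in which a likelihood factors are called L-independent by Barndorff-Nielsen (1978). Factorization by stages underlies the neutral and tailfree priors of Connor and Mosimann (1969) and Doksum (1974). The duality between log-optimal portfolios and state prices is in Long (1990), and Alexandr (2021) gives its statistical form. The roots are the Markov–Krein coordinates of a distribution (Kerov (1998)). After the substitution $P_j=z_j^2$ they are the elliptic coordinates on the sphere.²

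The closest classification results are geometric. Bobenko, Schief, Suris and Techter (2017, Theorem 3.1) show that smooth, orthogonal, factorizable coordinates on Euclidean space are confocal, provided no partial derivative vanishes. This is the counterpart of our case of scalar aspects and a one-node tree. Kalnins and Miller (1986) and Schöbel and Veselov (2015) classify the coordinates that separate the Hamilton–Jacobi equation on the sphere, and for scalar aspects our list turns out to match theirs. Aspects of higher dimension lie outside these results, and from five outcomes on they give divisions that cannot be obtained from any scalar coordinates.

Section 2 defines separability, and Section 3 contains the classification. Section 4 treats stochastic dominance, and Section 5 gives applications. Proofs are collected in Appendix I and two examples in Appendix II.

## 2 Separable Families of Simple Lotteries

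Let $L_s$ be the set of strictly positive probability vectors $X=(P_1,\dots,P_M)$ on the outcomes $x_1<\dots<x_M$, where $M\ge2$. Vectors are multiplied and divided coordinate by coordinate. A prior $F$ is a finitely supported distribution on $L_s$. After a sample with outcome counts $T=(t_1,\dots,t_M)$, the posterior $F(T)$ is obtained by weighting each lottery by $X^T=\prod_jP_j^{t_j}$. We write $E[F]$ for the average lottery under $F$, and $E[x|F]$ for its mean.

As in BSS, $FOSD_1$ is ordinary first-order stochastic dominance. Two distinct lotteries with the same mean are never comparable by it. We write $F\ FOSD_2\ G$ if every function on $L_s$ that is increasing with respect to $FOSD_1$ has a weakly higher expectation under $F$ than under $G$. The two forms of Bayes' dominance are

$$F\succeq_1G\iff E[F(T)]\ FOSD_1\ E[G(T)]\ \text{ for all }T,$$

$$F\succeq_2G\iff F(T)\ FOSD_2\ G(T)\ \text{ for all }T.$$

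A *family with $k$ aspects* is a one-to-one map $X:S_1\times\dots\times S_k\to L_s$, where each $S_i$ is an arbitrary set with at least two elements. We identify families that differ only in the labels of their aspects and values. A prior on the family is *independent* if it makes $s_1,\dots,s_k$ independent.

**Definition 1:** A family is *separable* if, for every $i$, any two independent priors with the same marginal on $S_i$ have the same posterior marginal on $S_i$ after every sample. A separable family that covers all of $L_s$ is a *splitting*.

**Lemma 1:** *The following are equivalent:*

*(i) the family is separable;*

*(ii) every independent prior remains independent after every sample;*

*(iii) there are positive vectors $a^i(s_i)\in\mathbb R^M$ such that*

$$X(s)=a^1(s_1)\,a^2(s_2)\cdots a^k(s_k). \tag{2.1}$$

Thus a family is separable exactly when (1.1) holds on each of its rectangles.

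In a separable family, let $d_i\ge1$ be the dimension of the affine hull of the lotteries obtained by varying $s_i$ alone. By (2.1), it does not depend on where the other aspects are held.

**Lemma 2:** *In a separable family $\sum_id_i\le M-1$, and hence $k\le M-1$. If $k=M-1$, or if the family contains a nonempty open subset of $L_s$, then $\sum_i d_i=M-1$. Whenever $\sum_i d_i=M-1$, the sets $S_i$ can be enlarged in exactly one way to make the family a splitting.*

A classification of splittings therefore also covers finite families with $M-1$ aspects, such as the one in the introduction.

## 3 The Classification of Splittings

We describe three constructions and then show that there are no others.

*Markets.* A market is a subspace $H\subset\mathbb R^M$ of traded payoffs, with $2\le\dim H\le M-1$, together with a linear price $\pi$ on $H$. We require that the sets

$$A=\{a\in H: a\gg0,\ \pi(a)=1\},\qquad B=\{b\gg0: b\cdot h=\pi(h)\text{ for all }h\in H\}$$

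be nonempty. The first consists of the positive portfolios of unit cost, and the second of the state-price vectors.

**Theorem 1:** *For every market, $(a,b)\mapsto ab$ is a splitting defined on $A\times B$, and $a$ maximizes expected log wealth over $A$ under the lottery $ab$. Conversely, every separable family with two aspects is the restriction of such a market splitting.*

The first statement is the standard duality for log-optimal portfolios. The converse needs no assumption on dimension. In particular, any four distinct lotteries satisfying (1.1) arise from two portfolios and two state-price vectors of one market.

*Roots.* Fix distinct real numbers $c_1,\dots,c_M$. For each lottery, the equation

$$\sum_j\frac{P_j}{c_j-\lambda}=0 \tag{3.1}$$

has exactly one root $\lambda_i$ in each of the $M-1$ gaps between neighboring values of $c$. Hence

$$\sum_j\frac{P_j}{z-c_j}=\frac{\prod_i(z-\lambda_i)}{\prod_j(z-c_j)},\qquad P_j=\frac{\prod_i(c_j-\lambda_i)}{\prod_{m\ne j}(c_j-c_m)}. \tag{3.2}$$

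Conversely, any choice of one $\lambda_i$ in each gap makes these $P_j$ positive, and letting $z\to\infty$ shows that they sum to one. The second formula has the form (2.1), so the roots are the aspects of a splitting. We call it a *root splitting*. The example in the introduction has $c=(0,3,6)$, $\lambda_1=2-s_1$ and $\lambda_2=5-s_2$.

*Trees.* Take a rooted tree whose leaves are the outcomes and whose internal nodes each have at least two children. A lottery is equivalent to a list of conditional lotteries, one on the children of each internal node, and $P_j$ is the product of the conditional probabilities along the path to $j$. Splitting each conditional lottery therefore gives a splitting of $L_s$.

Finally, several aspects of a splitting may be *merged* into one vector-valued aspect. We can now state the main result.

**Theorem 2:** *Every splitting is obtained, possibly by merging aspects, from a tree with a root splitting or a market splitting at each internal node. A splitting with $M-1$ aspects is obtained, without merging, from a tree with a root splitting at each internal node.*

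Two aspects can thus share a node in many ways, but three or more can share it only through the roots of (3.1). Market nodes cannot be dispensed with when $M\ge5$ (Example A.1).

The proof attaches to each aspect the linear space of relative changes that it produces in the probabilities. These spaces are orthogonal, and a product of vectors from two of them lies in their sum. With three or more aspects, this forces certain symmetric operators to commute. As a result, aspects that cannot be subdivided are either one-dimensional or come in pairs, and each pair forms a market at a node of its own.

## 4 Bayes' Dominance for Unordered Simple Lotteries

To speak of optimism about an aspect, its values must be ranked.

**Definition 2:** A splitting is *ordered* if any two lotteries that differ in only one aspect are comparable by $FOSD_1$.

**Theorem 3:** *A splitting is ordered if and only if it comes, without merging, from a tree of the following kind. At each internal node the children can be listed as $C_1,\dots,C_m$, with all outcomes under $C_a$ smaller than all outcomes under $C_{a+1}$, and the node carries a root splitting with $c_1<\dots<c_m$. Lowering any root then improves the lottery. The tree is unique, and at each node $c$ is unique up to an increasing affine map.*

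A node with $m$ children contributes $m-2$ parameters. These trees and parameters describe the faces of the $(M-2)$-dimensional polytope known as the associahedron (see Schöbel and Veselov (2015)). Its vertices are the binary trees, whose aspects are conditional probabilities. For $M=3$ it is a segment, with the hazard rates at one end, the reversed hazard rates at the other, and our example in the middle.

Fix an ordered splitting and put $s_i=-\lambda_i$, so that higher values are better. A *grid* is obtained by restricting each $s_i$ to a finite set. Grids can be made arbitrarily fine throughout $L_s$, and in general they contain many incomparable lotteries. A prior $(\beta_s)$ on a grid is *affiliated* if it is strictly positive and $\beta_{s\vee s'}\beta_{s\wedge s'}\ge\beta_s\beta_{s'}$ for all $s,s'$. Every independent prior with full support is affiliated.

**Theorem 4:** *Let $F=(\alpha_s)$ and $G=(\beta_s)$ be priors on a grid of an ordered splitting, at least one of them affiliated. The following are equivalent:*

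*(i) $F\succeq_2G$;*

*(ii) $F\succeq_1G$;*

*(iii) $E[x|F(T)]\ge E[x|G(T)]$ for all $T$;*

*(iv) $\alpha_s\beta_{s'}\le\alpha_{s'}\beta_s$ whenever $s'$ is obtained by raising one aspect of $s$ to its next value.*

For independent priors, (iv) says that the two marginals of each aspect satisfy the likelihood ratio condition of BSS. Their two-outcome theorem therefore holds aspect by aspect, and agreement about any aspect is permanent. Unlike their condition (4.6), condition (iv) allows the priors to put different odds on incomparable lotteries. Affiliation cannot be dropped (Example A.2).

Given (2.1), the sufficiency of (iv) follows by the standard argument for multivariate likelihood ratios (Karlin and Rinott (1980); Fahmy, Pereira, Proschan and Shaked (1982)). For necessity we borrow from BSS the device of a sample that leaves only two lotteries in contention. The splitting guarantees that such a sample exists for every edge of the grid.

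## 5 Applications

Consider first a risk-neutral decision-maker. Take $c=x$ in (3.2) and compare the coefficients of $z^{-2}$ at infinity. This gives

$$\sum_jx_jP_j=\sum_jx_j+\sum_is_i. \tag{5.1}$$

Under an independent prior, the true mean is therefore a sum of $M-1$ independent terms after every sample. The forecast is a sum of $M-1$ one-dimensional posterior means. No other splitting into $M-1$ aspects has this property.

**Theorem 5:** *The root splitting with $c=x$ is the only splitting with $M-1$ aspects in which the mean is a sum of functions of single aspects.*

Additivity also yields comparisons beyond Theorem 4. Suppose that each of two people is certain of the mean, but must learn the shape of the lottery.

**Theorem 6:** *In the root splitting with $c=x$, take a grid whose aspects range over arithmetic progressions with a common step. Let $G$ be an independent prior with positive log-concave marginals, and let $G_\mu$ be $G$ conditioned on the lottery having mean $\mu$. Then $G_\mu\succeq_2G_\nu$ for all attainable means $\mu>\nu$.*

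Here the two priors have disjoint supports, and no two lotteries within either support are comparable.

These results apply to search with a fixed sample size. The expected minimum of a given number of price quotations is increasing with respect to $FOSD_1$. In Theorems 4 and 6 it is therefore weakly lower under the dominated prior, after every common history. Lemma 7 of BSS obtains this comparison when the lotteries are completely ordered by likelihood ratio.

Splittings that are not ordered are also useful. Let a project cost $\kappa\in(x_1,x_M)$, where $\kappa$ is not an outcome, and put $c_j=1/(x_j-\kappa)$. The left side of (3.1) is increasing in $\lambda$ on each gap, and at $\lambda=0$ it equals the mean minus $\kappa$. So the project is profitable exactly when the root in the gap containing zero is negative. Two investors whose independent priors share the marginal of this root will always agree on the probability that the project is profitable, whatever they believe about the other $M-2$ aspects.

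We have not classified the separable families with $k\ge3$ and $\sum_id_i<M-1$.

## Appendix I

### Proofs

Superscripts on vectors refer to aspects, and the subscript $j$ refers to outcomes.

**Proof of Lemma 1:** Under (2.1), updating an independent prior multiplies its $i$th marginal by $a^i(s_i)^T$ and preserves independence. This gives (i) and (ii).

Conversely, each of (i) and (ii) implies that the vector $X(s_i,s_{-i})/X(s_i',s_{-i})$ does not depend on $s_{-i}$. For (i), compare two priors that are uniform on $\{s_i,s_i'\}$ and degenerate at different values of $s_{-i}$. After the single observation $x_j$, the posterior odds on $s_i$ equal the $j$th coordinate of this vector. For (ii), take an independent prior whose support contains the four points concerned, and compare the posterior odds conditional on the two values of $s_{-i}$.

Now fix $s^0$, and put $p=X(s^0)$ and $r^i(s_i)=X(s_i,s^0_{-i})/p$. Changing the aspects one at a time gives

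$$X(s)=p\prod_ir^i(s_i). \tag{A.1}$$

This is (iii). ■

For $p\in L_s$ write $E_p[v]=\sum_jp_jv_j$, and give $\mathbb R^M$ the inner product $E_p[uv]$. A *frame at $p$* is a list of nonzero subspaces $V_1,\dots,V_k$ such that

(a) $\{v:E_p[v]=0\}$ is their orthogonal direct sum;

(b) $E_p[uvw]=0$ whenever $u,v,w$ belong to three different subspaces in the list.

Given a frame, let $R_i$ be the set of strictly positive vectors in $1+V_i$.

**Lemma A.1:** *For every frame, $(r^1,\dots,r^k)\mapsto p\prod_ir^i$ is a splitting defined on $R_1\times\dots\times R_k$. If $q=p\prod_ir^i$, then $r^i$ is the unique maximizer over $R_i$ of the strictly concave function $\ell_q(r)=\sum_jq_j\ln r_j$.*

**Proof of Lemma A.1:** Let $u\in V_l$ and $v\in V_m$, with $l\ne m$. The product $uv$ is orthogonal to the constants by (a), and to every other subspace of the frame by (b). Thus

$$uv\in V_l+V_m. \tag{A.2}$$

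By induction, a nonempty product of vectors from different subspaces lies in the sum of those subspaces, and so has mean zero. Hence $q=p\prod_ir^i$ is a lottery. The derivative of $\ell_q$ at $r^i$ in a direction $v\in V_i$ is $E_p[v\prod_{l\ne i}r^l]=0$. This proves the second statement, and shows that the map is one-to-one.

The map is continuous and its domain is a manifold of dimension $M-1$, so its image is open by invariance of domain. Each $R_i$ is bounded, since its members are positive and have mean one. If a sequence in the image converges in $L_s$, then along a subsequence all the factors converge. Their limits are strictly positive because their product is. The image is therefore closed in the connected set $L_s$, and so equals it. ■

**Proof of Lemma 2:** Use (A.1), and let $V_i$ be the span of the vectors $r^i(s_i)-1$. Then $\dim V_i=d_i$. For every set $J$ of aspects, $p\prod_{i\in J}r^i(s_i)$ belongs to the family, so $E_p[\prod_{i\in J}r^i(s_i)]=1$. Expanding the product gives

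$$E_p\Big[\prod_{i\in I}(r^i(s_i)-1)\Big]=0\quad\text{for every nonempty }I.$$

By multilinearity, the $V_i$ consist of mean-zero vectors, are mutually orthogonal, and satisfy (b). Hence $\sum_id_i\le M-1$, with equality if $k=M-1$. The family lies in a polynomial image of a space of dimension $\sum_id_i$, so equality also holds if it contains an open set.

Under equality the $V_i$ form a frame, and Lemma A.1 extends the family to a splitting. If the family already covers $L_s$, then $r^i(S_i)=R_i$, because the extension is one-to-one. Thus every splitting is the one generated by its frame at any $p$. The frame of an extension of our family has subspaces containing the $V_i$. By dimension they equal the $V_i$, which proves uniqueness. ■

We use three consequences below. A splitting is determined by its frame at one lottery. By (A.2), merging aspects replaces their subspaces by their sum. And since

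$$\frac{c-\lambda}{c-\lambda_i}-1=\frac{\lambda_i-\lambda}{c-\lambda_i}, \tag{A.3}$$

the frame of a root splitting at $p$ consists of the lines spanned by the vectors $1/(c-\lambda_i)$, where the $\lambda_i$ are the roots for $p$.

**Proof of Theorem 1:** Choose $a^0\in A$ and $b^0\in B$, and put $p=a^0b^0$. Define

$$V_1=\{h/a^0:h\in H,\ \pi(h)=0\},\qquad V_2=\{w/b^0:w\cdot h=0\text{ for all }h\in H\}.$$

These subspaces consist of mean-zero vectors and are orthogonal. Their dimensions are $\dim H-1$ and $M-\dim H$, so they form a frame. Since $A=a^0R_1$ and $B=b^0R_2$, Lemma A.1 gives the first statement.

Conversely, let $X(s)=a^1(s_1)a^2(s_2)$, and let $H$ be the span of $a^1(S_1)$. As $a^1(s_1)\cdot a^2(s_2)=1$ for all $s$, the functional $\pi(h)=a^2(s_2)\cdot h$ on $H$ does not depend on $s_2$. Thus $a^1(S_1)\subset A$ and $a^2(S_2)\subset B$. Each of these sets has at least two elements, which forces $2\le\dim H\le M-1$. ■

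Call a frame *unrefinable* if none of its subspaces can be replaced by two nonzero orthogonal summands so that the result is again a frame. The next lemma is the main step toward Theorem 2.

**Lemma A.2:** *In an unrefinable frame, the subspaces of dimension at least two can be matched in pairs so that the following holds. Let $W_1,\dots,W_n$ list the one-dimensional subspaces and the sums of the matched pairs. For $a\ne b$ there are linear functionals $\chi_{ab}$ on $W_a$ such that*

$$uv=\chi_{ab}(u)\,v+\chi_{ba}(v)\,u,\qquad u\in W_a,\ v\in W_b. \tag{A.4}$$

**Proof of Lemma A.2:** For $u\in\sum_{l\ne i}V_l$, let $\tau_i(u)$ be the operator on $V_i$ that sends $z$ to the orthogonal projection of $uz$ on $V_i$. It is self-adjoint, and it is linear in $u$. By (A.2),

$$uv=\tau_l(v)u+\tau_m(u)v,\qquad u\in V_l,\ v\in V_m,\ l\ne m. \tag{A.5}$$

Let $i,l,m$ be distinct, and let $z\in V_i$. Then $u(vz)=u\,\tau_i(v)z+u\,\tau_m(z)v$, and the last term lies in $V_l+V_m$. Projecting on $V_i$, and then exchanging $u$ and $v$, gives

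$$\tau_i(u)\tau_i(v)=\tau_i(uv)=\tau_i(v)\tau_i(u). \tag{A.6}$$

Suppose that $U\subset V_i$ is invariant under all the $\tau_i(u)$, and let $U'$ be its orthogonal complement in $V_i$. Then $E_p[uzz']=0$ for $z\in U$, $z'\in U'$ and $u$ in any other subspace. So $V_i$ could be replaced by $U$ and $U'$ if both were nonzero. Hence:

(∗) The only subspaces of $V_i$ invariant under all the $\tau_i(u)$ are $0$ and $V_i$.

Say that $l$ *moves* $i$ if $\tau_i(u)$ is not a scalar operator for some $u\in V_l$.

*Step 1: at most one index moves $i$.* Let $i,l,m$ be distinct, and put $\mathcal K=\tau_i(V_l)$ and $\mathcal L=\tau_i(V_m)$. By (A.6), each member of $\mathcal K$ commutes with each member of $\mathcal L$. By (A.5) and (A.6), $KL\in\mathcal K+\mathcal L$ for all $K\in\mathcal K$ and $L\in\mathcal L$. Take the commutator of this relation first with $K'\in\mathcal K$ and then with $L'\in\mathcal L$. The result is

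$$[K',K]\,[L',L]=0.$$

Suppose that some $C=[L',L]$ is nonzero. Let $U$ be the sum of the ranges of the operators $DC$, where $D$ is any product, possibly empty, of members of $\mathcal L$. Then $U$ is invariant under $\mathcal L$. It is also invariant under $\tau_i(V_h)$ for $h\ne i,m$, because these operators commute with $DC$. By (∗), $U=V_i$. Since $[K',K]DC=D[K',K]C=0$, all the commutators $[K',K]$ vanish.

Thus at least one of $\mathcal K$ and $\mathcal L$ is commutative. Its members commute with every $\tau_i(u)$, so their eigenspaces are invariant. Being self-adjoint, they are scalars by (∗). This proves Step 1.

If $d_i\ge2$, then (∗) and Step 1 show that exactly one index $i^*$ moves $i$. Moreover $d_{i^*}\ge2$. Otherwise $\tau_i(V_{i^*})$ would be spanned by one operator, and an eigenvector of that operator would span an invariant line.

*Step 2: the matching.* Let $d_i\ge2$, $l=i^*$ and $m\ne i,l$. For $v\in V_m$, the operator $\tau_i(v)$ is a scalar $\chi(v)$. We claim that $\tau_l(v)$ is the same scalar. Put

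$$U=\operatorname{span}\{\tau_l(v)u-\chi(v)u: u\in V_l,\ v\in V_m\}\subset V_l.$$

By (A.5) and (A.6),

$$\chi(v)\tau_i(u)=\tau_i\big(\tau_l(v)u\big)+\tau_i\big(\tau_m(u)v\big),$$

and the last operator is a scalar. Hence $\tau_i(w)$ is a scalar for every $w\in U$. Since $l$ moves $i$, it follows that $U\ne V_l$.

The identity $\tau_l(v)w=(\tau_l(v)w-\chi(v)w)+\chi(v)w$ shows that $U$ is invariant under $\tau_l(V_m)$. It is invariant under $\tau_l(V_h)$ for $h\ne l,m$, because these operators commute with $\tau_l(V_m)$. By (∗), $U=0$, which proves the claim.

In particular no index other than $i$ moves $l$, so $l^*=i$. Match $V_i$ with $V_{i^*}$. A vector from any other subspace acts by the same scalar on both members of the pair, and every operator on a line is a scalar. Equation (A.4) now follows from (A.5) by bilinearity. ■

**Proof of Theorem 2:** We use induction on $M$. For $M=2$ the only splitting is a root splitting. Let $M\ge3$, and take the frame of the given splitting at some $p$. Refining a frame is undone by merging aspects, so we may assume that the frame is unrefinable. Apply Lemma A.2.

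If $n=1$, the frame is a single matched pair, and the splitting is a market splitting by Theorem 1. Suppose that $n\ge2$. Let $\Omega_a$ be the set of outcomes at which some vector of $W_a$ is nonzero. For $a\ne b$, equation (A.4) has two consequences:

(I) If $\chi_{ab}=0$, then every $v\in W_b$ is constant on $\Omega_a$, with value $\chi_{ba}(v)$.

(II) If $\chi_{ab}\ne0$, then every $v\in W_b$ vanishes outside $\Omega_a$.

*Case 1: some $\chi_{ab}$ is zero.* Put $\Omega=\Omega_a$. A nonzero vector with mean zero has at least two nonzero coordinates and is not constant. So (I) gives $2\le|\Omega|\le M-1$. By (I) and (II), each $V_i$ consists either of vectors that vanish outside $\Omega$ or of vectors that are constant on $\Omega$.

The mean-zero vectors of these two kinds form spaces of dimensions $|\Omega|-1$ and $M-|\Omega|$. These add up to $M-1$, so the $V_i$ of each kind span the corresponding space. Those of the first kind therefore form a frame at the conditional lottery $p(\cdot\,|\,\Omega)$. Those of the second kind form a frame at the lottery obtained from $p$ by treating $\Omega$ as one outcome.

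Apply the induction hypothesis to both frames, and attach the first tree to the leaf $\Omega$ of the second. The resulting splitting has the frame $V_1,\dots,V_k$ at $p$, so it is the given splitting.

*Case 2: no $\chi_{ab}$ is zero.* By (II), all the sets $\Omega_a$ coincide. They contain every outcome, because the $W_a$ span the mean-zero vectors.

For $a\ne b$, choose $u\in W_a$ and $v\in W_b$ with $\chi_{ab}(u)=\chi_{ba}(v)=1$. Then (A.4) reads $(u-1)(v-1)=1$, so $v-1$ has no zero coordinate. For any $u'\in W_a$, (A.4) now gives $u'=\chi_{ab}(u')\,v/(v-1)$. Hence each $W_a$ is a line, spanned by a vector $v^a$ with no zero coordinate, and $n=M-1$.

Put $c=1/v^1$ and $\lambda_1=0$. For $b\ne1$, multiplying (A.4) by $c$ gives

$$v^b\big(1-\chi_{1b}(v^1)\,c\big)=\chi_{b1}(v^b)\ne0.$$

So $v^b$ is proportional to $1/(c-\lambda_b)$, where $\lambda_b=1/\chi_{1b}(v^1)$. The vectors $1,v^1,\dots,v^{M-1}$ are functions of $c$ and form a basis of $\mathbb R^M$. Therefore the $c_j$ are distinct, and so are the $\lambda_b$. Since $E_p[v^b]=0$, the $\lambda_b$ are the roots of (3.1). The frame is thus that of a root splitting.

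Finally, if $k=M-1$, all the subspaces are lines. No refinement is then needed, no matched pair occurs, and both frames in Case 1 again consist of lines. This proves the second statement. ■

**Proof of Theorem 3:** Let the splitting be ordered. If some $d_i\ge2$, there is a nonzero $v\in V_i$ with $E_p[xv]=0$. For small $\varepsilon\neq0$, the lotteries $p$ and $p(1+\varepsilon v)$ differ in one aspect and have the same mean, a contradiction. So $k=M-1$, and by Theorem 2 the splitting comes from a tree of root splittings.

Consider a node of any such tree, with its children labeled so that $c_1<\dots<c_m$. Let $D_i$ be the set of outcomes under $C_1,\dots,C_i$, and let $U_i$ be the set under $C_{i+1},\dots,C_m$. By (A.3), lowering the $i$th root by $\varepsilon$ changes the probability of an outcome $j$ under $C_a$ by

$$\varepsilon P_j/(c_a-\lambda_i).$$

This change is negative on $D_i$ and positive on $U_i$, and the other outcomes are unaffected. It is an improvement if $D_i$ lies below $U_i$. This proves sufficiency.

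For necessity, let $w$ be any vector with this sign pattern whose coordinates sum to zero. Choose $\lambda$ in the $i$th gap, and a lottery with $P_j$ proportional to $w_j(c_a-\lambda)$ on the outcomes under the node. Its $i$th root is $\lambda$, and lowering that root moves it in the direction $w$.

If neither of $D_i$ and $U_i$ lies entirely below the other, then $w\cdot x$ takes both signs on the convex set of such $w$. It therefore vanishes for one of them, and we again obtain two incomparable lotteries. So each $D_i$ is an initial or a final segment of the outcomes under the node. The $D_i$ are nested proper subsets, so they are all initial or all final. In the latter case replace $c$ by $-c$.

For uniqueness, a vector spanning $V_i$ is nonzero exactly on the outcomes under its node. On those outcomes its reciprocal is a nonconstant affine function of $c$. The frame thus determines the tree, and determines each $c$ up to an affine map. ■

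**Proof of Theorem 4:** Tail probabilities are increasing functions of the lottery, so (i) implies (ii). Clearly (ii) implies (iii).

*(iv) implies (i).* We use the inequality of Fortuin, Kasteleyn and Ginibre (1971): under an affiliated distribution on a finite product of chains, any two increasing functions have nonnegative covariance.

Suppose that $G$ is affiliated. By (2.1), so is $G(T)$. By (iv), $h(s)=\alpha_s/\beta_s$ is increasing. If $\varphi$ is increasing with respect to $FOSD_1$, then $\varphi(X(s))$ is increasing in $s$ by Theorem 3. Hence

$$E_{F(T)}[\varphi]=\frac{E_{G(T)}[h\varphi]}{E_{G(T)}[h]}\ge E_{G(T)}[\varphi].$$

If instead $F$ is affiliated, apply the inequality to $F(T)$ and the decreasing function $\beta_s/\alpha_s$.

*(iii) implies (iv).* Let $s'$ be obtained by raising $s_i$ to its next value $s_i'$, and suppose that $\alpha_s\beta_{s'}>\alpha_{s'}\beta_s$. Write the splitting as in (A.1). By (A.3), each $r^l$ is an affine function of $s_l$.

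For $\sigma\in[s_i,s_i']$ put $q=X(\sigma,s_{-i})$. By Lemma A.1, the difference $\ell_q(r^i(s_i'))-\ell_q(r^i(s_i))$ is negative at $\sigma=s_i$ and positive at $\sigma=s_i'$. Choose $\sigma$ so that it is zero. By strict concavity, all other grid values of aspect $i$ give a smaller value of $\ell_q$. For $l\ne i$, Lemma A.1 shows that $\ell_q(r^l(\cdot))$ is maximized only at $s_l$. So the function

$$y\mapsto\sum_jq_j\ln X_j(y)=\ell_q(p)+\sum_l\ell_q(r^l(y_l))$$

is maximized over the grid exactly at $s$ and $s'$.

Let $T_n=(\lfloor nq_1\rfloor,\dots,\lfloor nq_M\rfloor)$. Then $\ln X(y)^{T_n}=n\sum_jq_j\ln X_j(y)+O(1)$. Along a subsequence, the likelihood ratio of $s'$ to $s$ converges to some $\rho\in(0,\infty)$, while that of every other point to $s$ converges to zero.

Since $\alpha_s>0$ and $\beta_{s'}>0$, both posteriors concentrate on $\{s,s'\}$. Their limiting weights on $s'$ satisfy

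$$\frac{\rho\alpha_{s'}}{\alpha_s+\rho\alpha_{s'}}<\frac{\rho\beta_{s'}}{\beta_s+\rho\beta_{s'}}.$$

As $X(s')$ has a strictly higher mean than $X(s)$, (iii) fails for some $T_n$. ■

**Proof of Theorem 5:** Equation (5.1) gives additivity. Conversely, let $v^1,\dots,v^{M-1}$ span the lines of the frame of an additive splitting. Then $E_p[x\prod_i(1+\varepsilon_iv^i)]$ is additive in the $\varepsilon_i$, so $E_p[xv^iv^l]=0$ for $i\ne l$. Hence $xv^i$ lies in the span of $1$ and $v^i$, say $(x-\lambda_i)v^i=\gamma_i$.

If $\gamma_i=0$, then $v^i$ has only one nonzero coordinate, which is impossible for a vector with mean zero. So $v^i$ is proportional to $1/(x-\lambda_i)$. The $\lambda_i$ are distinct and solve (3.1) with $c=x$, so the frame is that of the stated root splitting. ■

The last lemma is the integer form of a theorem of Efron (1965). We include its short proof.

**Lemma A.3:** *Let $Z_1,\dots,Z_k$ be independent, each with a positive log-concave probability function on a finite interval of integers. If $n$ and $n+1$ are possible values of their sum, then the conditional laws of $(Z_1,\dots,Z_k)$ given these two values can be coupled so that no coordinate decreases.*

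**Proof of Lemma A.3:** The case $k=1$ is trivial. Put $Z=Z_2+\dots+Z_k$, which is log-concave because convolution preserves log-concavity. When the sum rises from $n$ to $n+1$, log-concavity of $Z$ makes the conditional law of $Z_1$ rise in the likelihood ratio order. By symmetry, so does the conditional law of $Z$. Under the quantile coupling, $Z_1$ therefore rises by zero or one, and $Z$ rises by one or zero. Apply the induction hypothesis to $Z_2,\dots,Z_k$ given $Z$. ■

**Proof of Theorem 6:** Updating multiplies the $i$th marginal of $G$ by $\prod_j|x_j+s_i|^{t_j}$, which is log-concave on the range of $s_i$. So $G(T)$ is independent with positive log-concave marginals. Conditioning on the mean commutes with updating, and by (5.1) it amounts to conditioning on $\sum_is_i$. After translating and rescaling the aspects, repeated use of Lemma A.3 couples $G_\nu(T)$ and $G_\mu(T)$ so that no aspect decreases. By Theorem 3, $G_\mu(T)\ FOSD_2\ G_\nu(T)$. ■

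## Appendix II

### Examples

**Example A.1:** Market nodes are needed in Theorem 2. Fix $p$, and let $d_1+d_2=M-1$. Any $d_1$-dimensional space of mean-zero vectors forms a frame with its orthogonal complement among the mean-zero vectors. The two-aspect splittings with these dimensions therefore form a manifold of dimension $d_1d_2$.

Those obtained by merging aspects in trees of root splittings lie in finitely many smooth families, each with at most $M-2=d_1+d_2-1$ parameters. If $d_1,d_2\ge2$, this is less than $d_1d_2$. Almost every market splitting with these dimensions is then not of that kind.

**Example A.2:** Affiliation is needed in Theorem 4. Use the four lotteries of the introduction, listed in the order $(s_1,s_2)=(0,0),(1,0),(0,1),(1,1)$. Let $G=(1,9,9,1)/20$ and $F=(1,18,9,2)/30$. The ratio of the priors is proportional to $1+s_1$, so (iv) holds. But the best outcome has probability $124/360$ under $E[F]$ and $131/360$ under $E[G]$. Dominance fails before any observation is taken.

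## Footnotes

¹ Results and equations of BSS are numbered as in the September 1990 version, UCLA Department of Economics Working Paper 581.

² The product formula (3.2) has other ancestors. For $M=3$ it expresses the fact, which goes back to Lie, that $e^x+e^y+e^z=1$ is a translation surface in infinitely many ways (Lie and Scheffers (1896)). It is also an instance of the result of Bocci, Carlini and Kileel (2015) that the Hadamard powers of a general line are linear spaces.
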